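# Sharp Dependence on the Lipschitz Constant in Estimating Barycenter Transport Maps for Poincaré and Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the optimal transport maps from $K$ distributions on $\mathbb R^p$, $p\ge2$, to their equally weighted barycenter, using $n$ samples from each. Suppose that the distributions have bounded support and satisfy a Poincaré inequality, and that the maps lie in a known class of at most $e^D$ tuples of $L$-Lipschitz maps. A recent upper bound on the squared error is then of order $L^2D/(Kn)$. We show that, for $L\ge4$, no estimator improves this rate on the worst such class once $Kn\gtrsim D^3L^4\ln^2(DL)$.

We then consider $K\ge3$ centered Gaussians with covariances bounded by the identity. For $L$ above a universal constant and $n\ge Kp$, the minimax rate is $\min\{p,\ p^2/n+Lp^2/(Kn)\}$. The lower bound holds for every $n$. Hence, without a bound on $L$, no uniformly consistent estimator exists even for three Gaussians in the plane. The same impossibility holds for the barycenter itself.

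## 1 Introduction

The barycenter of probability measures $\nu_1,\dots,\nu_K$ on $\mathbb R^p$ is the measure $\bar\nu$ minimizing
$$\frac1K\sum_{i=1}^K \mathbb W^2(\nu_i,\bar\nu),$$
where $\mathbb W$ is the 2-Wasserstein distance. The optimal transport maps $T_i$ from $\nu_i$ to $\bar\nu$ bring all $K$ populations to a common distribution at the least cost.

Anonymous (2027) bounds the error of estimating these maps by empirical potential minimization over a class of $L$-Lipschitz maps with complexity $D$. Under the usual Poincaré inequality and correct specification, the bound is of order $L^2D/(Kn)$, up to logarithms and a factor for the radius of the support. No regularity is imposed directly on the true maps. It enters through $L$ and the approximation error of the class. Lower bounds are left open.

The dependence on $L$ therefore determines what this guarantee says about irregular maps. The analysis loses one factor of $L$ in bounding a variance, and another in passing from potentials to maps. Either loss could be an artifact of the proof. For two Gaussian marginals, both can be avoided (Remark 1).

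**Our contributions** We prove the following for equal weights and $p\ge2$. All constants are universal.

- Under the Poincaré inequality, both factors are necessary. For $K\ge2$, $L\ge4$ and $Kn\gtrsim D^3L^4\ln^2(DL)$, the minimax rate on the worst class of at most $e^D$ tuples is $L^2D/(Kn)$ (Thm. 2).
- For three or more centered Gaussians with bounded covariances, exactly one factor is necessary. When $n\ge Kp$ and $L$ exceeds a universal constant, we determine the minimax rates of the maps and of the barycenter jointly in $p,n,K$ and $L$ (Thm. 3).
- Without a Lipschitz bound, the worst-case error for three or more Gaussians remains of the same order as that of ignoring the data, at every sample size (Cor. 1).

## 2 Related Work

**Transport maps between two measures** Hütter & Rigollet (2021) obtain minimax rates for smooth maps with fixed curvature bounds. Divol et al. (2025) treat general classes under a Poincaré inequality, including finite and parametric ones. Flamary et al. (2019) study linear maps under eigenvalue bounds. The lower bounds in these works do not track the Lipschitz constant. Letrouit & Manole (2026) use nearly degenerate quadratic potentials to show that a Poincaré inequality does not imply Lipschitz stability of Brenier potentials. Our proof of Thm. 2 also uses a nearly degenerate linear map, but it concerns statistical error and requires a Poincaré inequality for every marginal.

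**Estimation of barycenters and their maps** The closest work is Anonymous (2027). Li et al. (2026) bound the error of smoothed barycenters, with constants depending on the strong convexity of the potentials. Carlier et al. (2024) prove Hölder stability of barycenters under a regularity assumption on a marginal. Instability under small Wasserstein perturbations of singular marginals is well known, already for $K=2$. It does not give a statistical lower bound, because samples may detect such perturbations easily. Our perturbations are small in relative entropy.

Kroshnin et al. (2021), Le Gouic et al. (2022) and Santoro & Panaretos (2023) study a different model, in which random measures are observed exactly. To our knowledge, the sharp dependence on $L$ was not known in either of our settings.

## 3 Problem Formulation and Preliminaries

**Notation** The symbols $c$ and $C$ denote positive universal constants that may change between lines. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the semidefinite order. For a map $T$, let $\|T\|_\nu^2=\int\|T\|^2d\nu$.

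A measure $\nu$ has Poincaré constant at most $C_P$ if $\mathrm{Var}_\nu f\le C_P\|\nabla f\|_\nu^2$ for all locally Lipschitz $f\in L^2(\nu)$.

**Problem formulation** We observe $n$ samples $X_{i1},\dots,X_{in}$ from each $\nu_i$, all independent, and put $\tilde n=Kn$. The loss of an estimator $\hat T=(\hat T_1,\dots,\hat T_K)$ is
$$\mathrm{Err}(\hat T)=\frac1K\sum_{i=1}^K\|\hat T_i-T_i\|_{\nu_i}^2 .$$
For a set $\mathcal Q$ of $K$-tuples of measures, define
$$\mathfrak M(\mathcal Q)=\inf_{\hat T}\sup_{\mathcal Q}\mathbb E\,\mathrm{Err}(\hat T),\qquad
\mathfrak B(\mathcal Q)=\inf_{\hat\nu}\sup_{\mathcal Q}\mathbb E\,\mathbb W^2(\hat\nu,\bar\nu).$$
The infima range over all estimators. In particular, the estimated maps need not be linear, Lipschitz or monotone.

**Characterization of the maps** A tuple of bijections is *congruent* if $\frac1K\sum_iT_i^{-1}=\mathrm{id}$.

**Theorem 1** (Agueh & Carlier, 2011, Prop. 3.8 and Thm. 6.1)**.** *Let $\nu_1,\dots,\nu_K$ be absolutely continuous with finite second moments. If congruent gradients of convex functions push them all to the same measure, then that measure is their unique barycenter.*

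*If $\nu_i=N(0,\Sigma_i)$ with $\Sigma_i\succ0$, then $\bar\nu=N(0,S)$, where $S$ is the unique positive definite solution of*
$$S=\frac1K\sum_{i=1}^K N_i,\qquad N_i=(S^{1/2}\Sigma_iS^{1/2})^{1/2}.\tag{1}$$

Writing $M_i=S^{-1/2}N_iS^{-1/2}$, Eq. (1) is equivalent to
$$M_i\succ0,\qquad M_iSM_i=\Sigma_i,\qquad \frac1K\sum_iM_i=I,\tag{2}$$
and then $T_i=M_i^{-1}$. If all $\Sigma_i\preceq I$, Eq. (1) gives $\|S\|\le\max_i\|N_i\|\le\|S\|^{1/2}$. Hence $S\preceq I$ and $N_i\preceq I$.

## 4 Main Results

**Marginals satisfying the Poincaré inequality** We use the classes of Anonymous (2027) with radius $R=1$. We take them finite, so that $D$ bounds the covering entropy at every scale.

**Definition 1.** *An $(L,D)$-class is a set $\mathcal T$ of at most $e^D$ congruent tuples of bijective $L$-Lipschitz gradients of convex functions, each satisfying $\|T_i^{-1}(0)\|\le1$.*

*The model $\mathcal Q(\mathcal T)$ consists of all tuples of absolutely continuous probability measures on the unit ball, each with Poincaré constant at most one, whose maps to the barycenter belong to $\mathcal T$.*

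**Theorem 2.** *Let $p,K\ge2$, $L\ge4$, $D\ge1$ and $\tilde n\ge13D^3L^4\ln^2(DL)$. Then*
$$\sup_{\mathcal T}\mathfrak M(\mathcal Q(\mathcal T))\asymp\frac{L^2D}{\tilde n},$$
*where the supremum is over $(L,D)$-classes.*

The upper bound is essentially that of Anonymous (2027). The new part is the lower bound.

**Gaussian marginals** Let $\mathcal G_L$ be the set of tuples $\nu_i=N(0,\Sigma_i)$ with $0\prec\Sigma_i\preceq I$ whose maps to the barycenter are $L$-Lipschitz. Let $\mathcal C_\kappa$ be the set of centered Gaussian tuples with $\kappa^{-1}I\preceq\Sigma_i\preceq I$. Since $T_i\Sigma_iT_i=S\preceq I$, we have $\mathcal C_{L^2}\subseteq\mathcal G_L$.

**Theorem 3.** *There is a universal constant $L_0$ with the following property. Let $p\ge2$, $K\ge3$ and $L\ge L_0$, and let $\mathcal Q$ be either $\mathcal G_L$ or $\mathcal C_{L^2}$. If $n\ge Kp$, then*
$$\mathfrak M(\mathcal Q)\asymp p\wedge\Big(\frac{p^2}{n}+\frac{Lp^2}{\tilde n}\Big),\qquad
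\mathfrak B(\mathcal Q)\asymp p\wedge\frac{Lp^2}{\tilde n}.$$
*Both lower bounds hold for all $n\ge1$.*

The estimators $\hat T=0$ and $\hat\nu=\delta_0$ have loss $\operatorname{tr}S\le p$. Letting $L\to\infty$ therefore gives the following.

**Corollary 1.** *Let $p\ge2$ and $K\ge3$, and let $\mathcal G_\infty$ contain all centered Gaussian tuples with $0\prec\Sigma_i\preceq I$. For every $n\ge1$,*
$$\mathfrak M(\mathcal G_\infty)\asymp\mathfrak B(\mathcal G_\infty)\asymp p.$$

These results have the following consequences.

1. In the regime of Thm. 2, the fast rate of Anonymous (2027) is optimal in $L$, $D$ and $\tilde n$ simultaneously, up to its logarithmic factor.
2. For Gaussians that rate can be improved. Congruent linear tuples have on the order of $Kp^2$ parameters, so the general bound is at best of order $L^2p^2/n$. Thm. 3 replaces $L^2$ by $1+L/K$.
3. For fixed $K\ge3$ and $p\ge2$, the worst-case sample complexity for Gaussians grows like the square root of the condition number $\kappa$.
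4. Every marginal in $\mathcal G_\infty$ has Poincaré constant at most one. It therefore satisfies the Poincaré inequality of every order $\alpha\in[0,1]$ considered by Anonymous (2027). By Cor. 1, no choice of approximating classes turns an oracle bound into a uniform rate under these inequalities alone, even for linear maps.

**Remark 1.** For two Gaussians, the classical argument of Talagrand (1996) removes $L$. Here $T_1=(I+H)/2$, where $H$ is the optimal map from $\nu_1$ to $\nu_2$. Let $\hat H$ be the same map computed from the sample covariances, and put $U=\Sigma_1^{-1/2}H^{-1}\hat H\Sigma_1^{1/2}$. This matrix has positive eigenvalues, so $\operatorname{tr}U\ge p+\ln\det U$. Since $\|H\Sigma_1^{1/2}\|\le1$,
$$\|\hat H-H\|_{\nu_1}^2\le\|U-I\|_F^2\le\operatorname{tr}(UU^\top)-p-\ln\det(UU^\top).$$
Moreover $U(I+E_1)U^\top=I+E_2$, where $I+E_i$ are whitened sample covariances. When $\|E_1\|,\|E_2\|\le1/4$, the right side is at most $C(\|E_1\|_F^2+\|E_2\|_F^2)$, regardless of $L$. Thus Cor. 1 needs at least three marginals.

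## 5 Estimator and Analysis

For Gaussian marginals we use the plug-in estimator. It computes the sample covariances $\hat\Sigma_i=\frac1n\sum_jX_{ij}X_{ij}^\top$ and returns the barycenter $\hat\nu$ and the maps $\hat T_i$ of the measures $\hat\nu_i=N(0,\hat\Sigma_i)$. It does not require knowledge of $L$.

**Overview of the analysis** A stability bound alone gives the Gaussian rate $Lp^2/n$. Section 5.1 gains a factor of $K$ by separating the noise that moves the barycenter from the noise that leaves it fixed. Section 5.2 gives three Gaussians for which the stability bound is tight. Section 5.3 constructs non-Gaussian measures that force the second factor of $L$.

### 5.1 Stability

The first lemma adapts the coupling argument of Manole et al. (2024) and Balakrishnan & Manole (2025). Li et al. (2026) use a related argument for barycenters.

**Lemma 1.** *Let $(S,M_i,\Sigma_i)$ satisfy Eq. (2), with $S\preceq I$, $M_i\succeq I/L$ and $S^{1/2}M_iS^{1/2}\preceq\beta I$. Given $V_i\succ0$, let*
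$$\hat\nu_i=N(0,M_iS^{1/2}V_iS^{1/2}M_i)$$
*have barycenter $\hat\nu$ and maps $\hat T_i$. Put $\Delta=\frac1K\sum_i\|V_i-I\|_F^2$. Then*
$$\frac1K\sum_i\|\hat T_i-T_i\|_{\hat\nu_i}^2\le L\beta\Delta,\qquad
\mathbb W^2(\hat\nu,\bar\nu)\le2(L\beta+1)\Delta.$$

We apply this lemma around a random auxiliary tuple whose barycenter is exactly $\bar\nu$. To first order, that tuple absorbs the sampling noise in all but at most $p(p+1)/2$ directions.

**Theorem 4.** *There is a universal $C_0$ such that, for $L\ge1$ and $n\ge C_0p\vee K$, the plug-in estimator satisfies, uniformly on $\mathcal G_L$,*
$$\mathbb E\,\mathrm{Err}(\hat T)\lesssim\frac{p^2}n+\frac{Lp^2}{\tilde n}+\frac{Lp^3}{n^2},\qquad
\mathbb E\,\mathbb W^2(\hat\nu,\bar\nu)\lesssim\frac{Lp^2}{\tilde n}+\frac{Lp^3}{n^2}.$$

Both statements are proved in Appendix A.

### 5.2 Lower Bound for Gaussian Marginals

Take a thin horizontal Gaussian and two thin Gaussians tilted from the vertical by angles of about $\pm L^{-1/2}$. Rescaling one tilted Gaussian by a factor $1+O(L^{-1/2})$ can change the barycenter by a constant amount.

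**Lemma 2.** *Let $p=2$, $K\ge3$, $L\ge L_0$ and $b\in(0,1]$. There are tuples $(\nu_i^0)$ and $(\nu_i^1)$ in $\mathcal C_{L^2}$, with barycenter covariances $S^0$ and $S^1$, such that*
$$\max_i\mathrm{KL}(\nu_i^1\|\nu_i^0)\le Cb^2/L,\qquad\|S^1-S^0\|_F\ge cb.$$
*Moreover, on a set of at least $K/5$ indices, all marginals of both tuples equal one fixed measure.*

We lift this pair to higher dimensions by using one tuple on an unknown subspace and the other on its complement. The next lemma is the standard Fano argument over subspaces, as used for principal components by Cai et al. (2013).

**Lemma 3.** *There is a universal $c_0>0$ such that, for each $m\ge1$, some finite set $\mathcal P_m$ of orthogonal projections on $\mathbb R^m$ has the following properties.*

*a. Distinct $P,P'\in\mathcal P_m$ satisfy $\|P-P'\|_F^2\ge c_0m$.*

*b. If laws $\mathbb P_P$, indexed by $\mathcal P_m\cup\{0\}$, satisfy $\mathrm{KL}(\mathbb P_P\|\mathbb P_0)\le c_0m^2$, then every test misidentifies a uniform $P\in\mathcal P_m$ with probability at least $1/4$.*

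Both lemmas are proved in Appendix B.

### 5.3 Lower Bound under the Poincaré Inequality

We fill a square with islands surrounded by rings of low density. A small change in the mass of an island forces a large displacement in its ring.

**Lemma 4.** *Let $m\ge1$ be an integer, $q\ge2$, $\delta=(mq)^{-2}$ and $0<\epsilon\le\delta/(10\ln(1/\delta))$. Divide $[0,1]^2$ into $m^2$ equal square cells $Q_k$.*

*For $\omega\in\{0,1\}^{m^2}$, there are absolutely continuous probability measures $\mu_\omega$ on $[0,1]^2$ and Lipschitz gradient maps $G_\omega$ on $\mathbb R^2$ with the following properties.*

*a. $G_\omega\sharp\mu_0=\mu_\omega$, $G_\omega(0)=0$, and $\frac12I\preceq\nabla G_\omega\preceq2I$ almost everywhere.*

*b. On $Q_k$, the map $G_\omega$ depends only on $\omega_k$. It is the identity there if $\omega_k=0$. If $\omega_k=1$, then*
$$\int_{Q_k}\langle e_1,G_\omega(z)-z\rangle^2d\mu_0\ge\frac{c\epsilon^2}{\delta m^4}.$$

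*c. If $\omega'$ is obtained from $\omega$ by changing one $0$ to $1$, then $\mathrm{KL}(\mu_{\omega'}\|\mu_\omega)\le\epsilon^2/m^2$.*

*d. For every locally Lipschitz $f$,*
$$\mathrm{Var}_{\mu_\omega}f\le C\int\big(q^2(\partial_1f)^2+(\partial_2f)^2\big)d\mu_\omega,$$
*and the same holds with the two coordinates exchanged.*

The proof is in Appendix C.

*Proof sketch of Thm. 2.* Compress $\mu_0$ horizontally and $\mu_\omega$ vertically by $q=L/2$. By (d), both measures acquire a bounded Poincaré constant. The two compressions multiply all inner products between source and target points by $1/q$, so they preserve the optimal coupling. The horizontal displacement in (b) survives the vertical compression. Assouad's argument then gives the lower bound. □

Appendix D contains the full proofs of Thms. 2 and 3.

## 6 Conclusion

For equal weights, $p\ge2$ and large $L$, the minimax error grows quadratically in $L$ under the Poincaré inequality, in the sample-size range of Thm. 2. It grows linearly in $L$, until it saturates, for three or more Gaussians with $n\ge Kp$. We have not determined the rate below the threshold of Thm. 2, the dependence on $K$ when $n<Kp$, or the sharp dependence on $L$ under Poincaré inequalities of order $\alpha<1$.

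## A Analysis of the Plug-in Estimator

*Proof of Lem. 1.* Write $\|v\|_M^2=v^\top Mv$. Consider any square-integrable $(Y,X_1,\dots,X_K)$ with $X_i\sim\hat\nu_i$. Since $M_iT_i=I$ and $\frac1K\sum_iM_i=I$,
$$\frac1K\sum_i\mathbb E\|Y-T_iX_i\|_{M_i}^2
=\frac1K\sum_i\mathbb E\|Y-X_i\|^2+\frac1K\sum_i\int x^\top(T_i-I)x\,d\hat\nu_i.\tag{3}$$
The last term is fixed. By the definition of the barycenter, Eq. (3) is therefore minimized by $Y\sim\hat\nu$ and $X_i=\hat T_i^{-1}Y$. At this minimizer, the left side is at least $\frac1{LK}\sum_i\|\hat T_i-T_i\|_{\hat\nu_i}^2$.

Now take $Z\sim N(0,I)$, $Y=S^{1/2}Z$ and $X_i=M_iS^{1/2}V_i^{1/2}Z$. The left side becomes
$$\frac1K\sum_i\operatorname{tr}\big(S^{1/2}M_iS^{1/2}(V_i^{1/2}-I)^2\big)\le\beta\Delta,$$
because $|\sqrt v-1|\le|v-1|$. This proves the first claim.

The same coupling and the triangle inequality give, for each $i$,
$$\mathbb W(\hat\nu,\bar\nu)\le\|\hat T_i-T_i\|_{\hat\nu_i}+\mathbb W(T_i\sharp\hat\nu_i,\bar\nu)
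\le\|\hat T_i-T_i\|_{\hat\nu_i}+\|V_i-I\|_F.$$
Squaring and averaging proves the second claim. □

*Proof of Thm. 4.* Write
$$\hat\Sigma_i=M_iS^{1/2}(I+E_i)S^{1/2}M_i.$$
The matrices $I+E_i$ are independent sample covariances of $n$ standard Gaussian vectors.

**Step 1: decomposition of the noise.** Let $d_1,\dots,d_p$ be the eigenvalues of $N_i$. For symmetric $F$, define $\mathcal J_i(F)$ in an orthonormal eigenbasis of $N_i$ by
$$\mathcal J_i(F)_{ab}=\frac{d_b}{d_a+d_b}F_{ab}.$$
Then $\mathcal J_i(F)+\mathcal J_i(F)^\top=F$, the matrix $N_i\mathcal J_i(F)$ is symmetric, and $\|\mathcal J_i(F)\|_F\le\|F\|_F$.

Let $\mathcal V$ be the space of $K$-tuples of symmetric matrices, with squared norm $\sum_i\|F_i\|_F^2$. The subspace
$$\mathcal V_0=\Big\{F\in\mathcal V:\sum_iN_i\mathcal J_i(F_i)=0\Big\}$$
has codimension at most $p(p+1)/2$. Decompose $E=E^\circ+E^\perp$ with $E^\circ\in\mathcal V_0$ and $E^\perp\perp\mathcal V_0$. Put $J_i=\mathcal J_i(E_i^\circ)$. The vector $E$ is centered, with covariance $2/n$ times the identity on $\mathcal V$. Hence
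$$\frac1K\sum_i\mathbb E\|E_i^\perp\|_F^2\le\frac{p(p+1)}{\tilde n}.\tag{4}$$

**Step 2: concentration.** For unit vectors $u,v$, both $u^\top J_iv$ and $u^\top E_iv$ have the form $\langle A,E\rangle$ for a deterministic $A\in\mathcal V$ of norm at most one. Diagonalizing each $A_j$ expresses this as $\sum_k\alpha_k(g_k^2-1)$. Here the $g_k$ are independent standard normals, $\sum_k\alpha_k^2\le1/n$ and $\max_k|\alpha_k|\le1/n$.

Bernstein's inequality and a union bound over a $1/4$-net of the sphere, of size at most $9^p$, give
$$\mathbb P(\|J_i\|\vee\|E_i\|>t)\le4\cdot81^p e^{-cn(t\wedge t^2)}.\tag{5}$$
Since $n\ge p$, integration yields $\mathbb E\|J_i\|^4\lesssim(p/n)^2$.

Let $\mathcal E$ be the event that $\|J_i\|\vee\|E_i\|\le1/2$ for all $i$. For $C_0$ large and $n\ge C_0p\vee K$, Eq. (5) gives $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

**Step 3: the auxiliary tuple.** Work on $\mathcal E$ and put
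$$N_i'=N_i(I+J_i),\qquad M_i'=S^{-1/2}N_i'S^{-1/2}.$$
The matrix $N_i^{-1/2}N_i'N_i^{-1/2}$ is symmetric and similar to $I+J_i$. Its eigenvalues therefore lie in $[1/2,3/2]$. It follows that $M_i'\succeq I/(2L)$ and $N_i'\preceq\frac32I$.

Since $E^\circ\in\mathcal V_0$, we have $\frac1K\sum_iM_i'=I$. By Eq. (2), the Gaussians with covariances $M_i'SM_i'$ have barycenter $\bar\nu$ and maps $T_i'=(M_i')^{-1}$.

We have $M_i'S^{1/2}=M_iS^{1/2}(I+J_i)$ and $(I+J_i)(I+J_i)^\top=I+E_i^\circ+J_iJ_i^\top$. Thus $\hat\Sigma_i=M_i'S^{1/2}V_iS^{1/2}M_i'$, where
$$V_i-I=(I+J_i)^{-1}(E_i^\perp-J_iJ_i^\top)(I+J_i)^{-\top}.$$
By Eq. (4) and Step 2, the quantity $\Delta=\frac1K\sum_i\|V_i-I\|_F^2$ satisfies
$$\mathbb E[\Delta\mathbb 1_{\mathcal E}]\lesssim\frac{p^2}{\tilde n}+\frac{p^3}{n^2}.$$

Apply Lem. 1 to the auxiliary tuple. The maps are linear and $\Sigma_i\preceq2\hat\Sigma_i$ on $\mathcal E$, so
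$$\frac1K\sum_i\|\hat T_i-T_i'\|_{\nu_i}^2+\mathbb W^2(\hat\nu,\bar\nu)\lesssim L\Delta.$$
Finally,
$$\|T_i'-T_i\|_{\nu_i}^2=\big\|S^{1/2}\big((I+J_i)^{-1}-I\big)\big\|_F^2\le4p\|J_i\|^2,$$
and the right side has expectation $O(p^2/n)$. This gives both claimed bounds on $\mathcal E$.

**Step 4: the complement.** Let $\hat S$ be the covariance of $\hat\nu$. Congruence and Jensen's inequality give
$$\operatorname{tr}\hat S\le\frac1K\sum_i\operatorname{tr}\hat\Sigma_i\le\frac1K\sum_i\operatorname{tr}(I+E_i).$$
Also $\|\hat T_i\|_{\nu_i}^2\le\operatorname{tr}\big((I+E_i)^{-1}\big)\operatorname{tr}\hat S$.

The diagonal entries of $I+E_i$ and of its inverse have laws $\chi_n^2/n$ and $n/\chi_{n-p+1}^2$, respectively. Their fourth moments are bounded when $C_0\ge20$. Both losses therefore have second moment $O(p^4)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most
$$Cp^2e^{-cn}\lesssim p^2/n^2\le p^2/\tilde n.\qquad\square$$

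## B The Gaussian Construction

*Proof of Lem. 2.* Split the indices into three groups, labeled $0,+,-$, whose proportions $w_0,w_+,w_-$ are all at least $1/5$. This is possible for every $K\ge3$. Marginals within a group will be identical.

For $\theta\in(0,1/4]$ and $\gamma=\sqrt{1+b^2}$, define
$$\Gamma_0=\begin{pmatrix}1&0\\0&\theta^4\end{pmatrix},\qquad
\Gamma_\pm=\begin{pmatrix}\theta^2+\theta^4&\pm\theta\\\pm\theta&1\end{pmatrix},\qquad
S=\begin{pmatrix}\gamma&b\\b&\gamma\end{pmatrix}.$$
We have $\det S=1$ and $\det\Gamma_j=\theta^4$. The eigenvalues of each $\Gamma_j$ lie in $[\theta^4/2,2]$.

The Cayley–Hamilton theorem for $\Gamma_jS$ gives $\Gamma_jS\Gamma_j+\theta^4S^{-1}=\operatorname{tr}(\Gamma_jS)\Gamma_j$. Hence
$$(\Gamma_j+\theta^2S^{-1})\,S\,(\Gamma_j+\theta^2S^{-1})=\big(\operatorname{tr}(\Gamma_jS)+2\theta^2\big)\Gamma_j.\tag{6}$$

Set
$$a_0=\frac{2(1-\theta^2-\theta^4)}{1-\theta^4},\qquad s=a_0+2,\qquad a_\pm=1\pm\frac{\theta sb}2.$$
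All three $a_j$ lie in $[1/2,2]$, and their sum is $s$. Consider the matrix $\sum_ja_j(\Gamma_j+\theta^2S^{-1})$. Its off-diagonal entry is $\theta(a_+-a_-)-\theta^2sb=0$. Its diagonal entries differ by
$$a_0(1-\theta^4)-2(1-\theta^2-\theta^4)=0.$$
It therefore equals $gI$, where $g=2+a_0\theta^4+\theta^2s\gamma\in[2,3]$.

The positive definite matrices $M_j=a_j(\Gamma_j+\theta^2S^{-1})/(gw_j)$ satisfy $\sum_jw_jM_j=I$. By Eqs. (2) and (6), $S^1=S$ is the barycenter covariance of the tuple
$$\Sigma_j^1=\frac{\sigma_j}{w_j^2}\Gamma_j,\qquad
\sigma_j=\frac{a_j^2}{g^2}\big(\operatorname{tr}(\Gamma_jS)+2\theta^2\big).$$
Here $\operatorname{tr}(\Gamma_0S)=\gamma(1+\theta^4)$ and $\operatorname{tr}(\Gamma_\pm S)=\gamma(1+\theta^2+\theta^4)\pm2\theta b\ge1/2$. Consequently
$$\sigma_j\asymp1,\qquad1\le t:=\sigma_+/\sigma_-\le1+C\theta b.$$

Define $(\Sigma_j^0)$ by replacing $\sigma_+$ with $\sigma_-$ and changing nothing else. Only the $+$ group changes, and its relative entropy is $t-1-\ln t\le C\theta^2b^2$.

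For this second tuple, Eq. (1) reads
$$S^0=\sum_j\big((S^0)^{1/2}\,w_j^2\Sigma_j^0\,(S^0)^{1/2}\big)^{1/2}.$$
Conjugation by $\operatorname{diag}(1,-1)$ permutes the three matrices $w_j^2\Sigma_j^0$. By uniqueness it fixes $S^0$, so $S^0$ is diagonal. Thus $\|S^1-S^0\|_F\ge b$.

Multiply all covariances by a small universal constant, so that $c_1\theta^4I\preceq\Sigma_j^0,\Sigma_j^1\preceq I$ for a universal $c_1$. This rescales $S^0$ and $S^1$ by the same constant and preserves relative entropy. Choose $\theta$ with $c_1\theta^4=L^{-2}$. Then $\theta^2\asymp1/L$, and $\theta\le1/4$ for $L\ge L_0$. The group labeled $0$ gives the last assertion. □

*Proof of Lem. 3.* We use Szarek's entropy bound for the Grassmannian (see Pajor, 1998, Prop. 8). It implies that, for $m\ge2$, there are at least $e^{cm^2}$ projections of rank $\lfloor m/2\rfloor$ with pairwise squared Frobenius distances at least $cm$.

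On this set, Fano's inequality bounds the error probability below by
$$1-\frac{c_0m^2+\ln2}{cm^2}.$$
This is at least $1/4$ if $c_0\le c/4$ and $m$ exceeds a universal $m_0$.

For $m\le m_0$, take $\mathcal P_m=\{0,I\}$. If $c_0m_0^2\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. The error probability is again at least $1/4$. □

## C The Poincaré Construction

*Proof of Lem. 4.* In each cell, use local coordinates ranging over $[-5,5]^2$, and let $r$ be the local radius. One local unit has length $1/(10m)$.

Let $\chi(r)$ equal $1$ on $[2,3]$, vanish outside $(1,4)$, and interpolate linearly on $[1,2]$ and $[3,4]$. Put
$$\rho(r)=\delta^{\chi(r)},\qquad h(r)=\mathbb 1\{r\le1\}-\tfrac19\mathbb 1\{4\le r\le5\}.$$
The function $\rho h$ integrates to zero over a cell. Let $\mu_\omega$ have density $Z^{-1}\rho\,(1+\epsilon\omega_kh)$ on $Q_k$. The normalizing constant $Z\le1$ does not depend on $\omega$, and every cell has mass $m^{-2}$.

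**Property (a).** For $r\in[0,5]$, define
$$F(r)=\int_0^r2u\rho(u)\,du,\qquad
F_\epsilon(r)=\int_0^r2u\rho(u)(1+\epsilon h(u))\,du,\qquad
\tau=F_\epsilon^{-1}\circ F.$$
We have $0\le F_\epsilon(r)-F(r)\le\epsilon(1\wedge r^2)$. The difference equals $\epsilon$ on $[1,4]$ and vanishes at $5$. Hence $\tau(r)\le r$ and $\tau(5)=5$. Writing $\tau=\tau(r)$,
$$\delta(r^2-\tau^2)\le F(r)-F(\tau)=F_\epsilon(\tau)-F(\tau)\le\epsilon(1\wedge\tau^2).\tag{7}$$
It follows that $r-\tau\le(\epsilon/\delta)(1\wedge\tau)$.

The function $\ln\rho$ is Lipschitz with constant $\ln(1/\delta)>1$. The assumption on $\epsilon$ therefore gives
$$r-\tau\le0.1,\qquad1\le r/\tau\le1.1,\qquad e^{-0.1}\le\rho(r)/\rho(\tau)\le e^{0.1}.$$
The function $\tau$ is continuous and piecewise $C^1$. Since $\epsilon\le0.1$,
$$\tau'(r)=\frac{r\rho(r)}{\tau\rho(\tau)(1+\epsilon h(\tau))}\in[1/2,2].$$

In the disk $r\le5$ of each cell with $\omega_k=1$, let $G_\omega$ send radius $r$ to radius $\tau(r)$ along rays. Let it be the identity elsewhere in $\mathbb R^2$. This is a Lipschitz gradient map, because $G_\omega-\mathrm{id}$ is a sum of radial Lipschitz fields. It fixes the origin and pushes $\mu_0$ to $\mu_\omega$. In the modified disks, its Jacobian has eigenvalues $\tau'$ and $\tau/r$. This proves (a).

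**Property (b).** For $r\in[2.5,3]$, both $r$ and $\tau$ lie in $[2,3]$. Both inequalities in Eq. (7) are then equalities, so $r-\tau\ge\epsilon/(6\delta)$. In the original coordinates, the displacement is at least $\epsilon/(60m\delta)$ on an annulus of $\mu_0$-mass at least $c\delta/m^2$. By radial symmetry, the first coordinate carries half of the integrated squared displacement. This proves (b).

**Property (c).** If the changed bit is $k$, then
$$\mathrm{KL}(\mu_{\omega'}\|\mu_\omega)\le\chi^2(\mu_{\omega'}\|\mu_\omega)=\epsilon^2\int_{Q_k}h^2d\mu_0\le\epsilon^2/m^2.$$

**Property (d).** Let $\Lambda\subset[0,1]$ be the set of points whose local coordinate has absolute value at least $4$. Then $|\Lambda|=1/5$, and $\rho=1$ on both $\Lambda\times[0,1]$ and $[0,1]\times\Lambda$.

For $x,x',t\in\Lambda$ and $y,y'\in[0,1]$, follow the path
$$(x,y)\to(x,t)\to(x',t)\to(x',y').$$
By Cauchy–Schwarz,
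$$|f(x,y)-f(x',y')|^2\le3\int_0^1\big(\partial_2f(x,u)^2+\partial_1f(u,t)^2+\partial_2f(x',u)^2\big)du.$$
Let $a$ be the Lebesgue average of $f$ on $\Lambda\times[0,1]$. Averaging over all five variables gives
$$\int_{\Lambda\times[0,1]}(f-a)^2\le C\int_{[0,1]^2}\|\nabla f\|^2\rho.\tag{8}$$

Next, compare an arbitrary point $(x,y)$ with a point $(x',y)$ in the same cell, where $x'\in\Lambda$. Their squared difference in $f$ is at most $m^{-1}$ times the integral of $(\partial_1f)^2$ across that row of the cell. Averaging over $x'$ and integrating over $(x,y)$ yields
$$\int_{[0,1]^2}(f-a)^2\le10\int_{\Lambda\times[0,1]}(f-a)^2+\frac2{m^2}\int_{[0,1]^2}(\partial_1f)^2.\tag{9}$$

We have $m^{-2}=q^2\delta\le q^2\rho$ and $\rho\le1$. Combining Eqs. (8) and (9) and dividing by $Z$ proves (d) for $\mu_0$. Its symmetry gives the version with exchanged coordinates. Both inequalities extend to $\mu_\omega$ because $0.9\le d\mu_\omega/d\mu_0\le1.1$. □

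## D Proofs of the Main Theorems

### D.1 Proof of Theorem 2

**Lower bound.** Apply Lem. 4 with
$$m=\lfloor\sqrt D\rfloor,\qquad q=L/2,\qquad\epsilon^2=\frac{m^2}{2\tilde n}.$$
Its condition on $\epsilon$ reads $\tilde n\ge200m^6q^4\ln^2(mq)$, which follows from our assumption.

First let $p=2$. Put $A=\operatorname{diag}(1/q,1)$ and $B=\operatorname{diag}(1,1/q)=A^{-1}/q$. Let the first $\lfloor K/2\rfloor$ marginals equal $A\sharp\mu_0$, and let the others equal $B\sharp\mu_\omega$. Applying Lem. 4(d) to $f\circ A$ and $f\circ B$ shows that all marginals have Poincaré constant at most $C$.

The map
$$H_\omega(x)=BG_\omega(A^{-1}x)=q^{-1}A^{-1}G_\omega(A^{-1}x)$$
pushes $A\sharp\mu_0$ to $B\sharp\mu_\omega$. It is a gradient with Jacobian between $I/L$ and $LI$. Thus it and its inverse are $L$-Lipschitz gradients of convex functions.

Let $w=\lfloor K/2\rfloor/K\in[1/3,1/2]$. Assign to the two groups the maps
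$$T^\omega=w\,\mathrm{id}+(1-w)H_\omega,\qquad
T^\omega\circ H_\omega^{-1}=wH_\omega^{-1}+(1-w)\,\mathrm{id}.$$
These are bijective $L$-Lipschitz gradients of convex functions. They fix the origin and push all marginals to the same measure. They are congruent because
$$w(T^\omega)^{-1}+(1-w)H_\omega\circ(T^\omega)^{-1}=\mathrm{id}.$$
By Thm. 1 they are the maps to the barycenter. The $2^{m^2}\le e^D$ tuples form an $(L,D)$-class.

We now use Assouad's argument on the first group, whose law does not depend on $\omega$. Since
$$T^\omega(Az)=wAz+(1-w)BG_\omega(z),$$
the restriction of $T^\omega$ to $AQ_k$ depends only on $\omega_k$. The matrix $B$ preserves the first coordinate. By Lem. 4(b), the two possible restrictions have squared $L^2(A\sharp\mu_0)$ distance $d^2\ge c\epsilon^2/(\delta m^4)$.

By Lem. 4(c) and Pinsker's inequality, the sample laws for neighboring $\omega$ have total variation distance at most $1/2$. For any estimated map, the squared distances to the two restrictions sum to at least $d^2/2$. Under a uniform $\omega$, its expected error on $AQ_k$ is therefore at least $d^2/8$. Summing over cells and over the first group gives
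$$\sup_\omega\mathbb E\,\mathrm{Err}(\hat T)\gtrsim\frac{\epsilon^2}{\delta m^2}
=\frac{m^2L^2}{8\tilde n}\gtrsim\frac{L^2D}{\tilde n}.$$

For $p>2$, take the product of each marginal with the uniform measure on $[0,1/p]^{p-2}$, and extend the maps by the identity. The Poincaré inequality tensorizes, and the testing argument is unchanged.

Finally, dilate space by a small universal factor, so that all supports lie in the unit ball and all Poincaré constants are at most one. This preserves Def. 1 and changes the loss by a universal factor.

**Upper bound.** We give the finite-class form of the argument of Anonymous (2027). For $T'\in\mathcal T$, let $\psi_i'$ be the convex potential of $T_i'$ with minimum zero. Let $\psi_i$ be the corresponding true potential. Then $0\le\psi_i'\le2L$ on the unit ball. Congruence gives $\frac1K\sum_i(\psi_i')^*=\frac12\|\cdot\|^2$.

Since $(\psi_i')^*$ is $1/L$-strongly convex,
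$$\psi_i'(x)+(\psi_i')^*(y)-\langle x,y\rangle\ge\frac1{2L}\|T_i'(x)-y\|^2.$$
Take $y=T_i(x)$, subtract the Fenchel equality for $\psi_i$, integrate against $\nu_i$, and average over $i$. The conjugate terms cancel, leaving
$$e(T'):=\frac1K\sum_i\int(\psi_i'-\psi_i)\,d\nu_i\ge\frac{\mathrm{Err}(T')}{2L}.$$
The Poincaré inequality also gives $\frac1K\sum_i\mathrm{Var}_{\nu_i}(\psi_i'-\psi_i)\le\mathrm{Err}(T')$.

Let $\hat T$ minimize $\sum_{i,j}\psi_i'(X_{ij})$ over $\mathcal T$. By Bernstein's inequality, a tuple $T'$ with positive error is selected with probability at most
$$\exp\Big(-\frac{\tilde n\,e(T')^2}{2\,\mathrm{Err}(T')+8Le(T')/3}\Big)
\le\exp\Big(-\frac{\tilde n\,\mathrm{Err}(T')}{14L^2}\Big).$$
A union bound and integration give $\mathbb E\,\mathrm{Err}(\hat T)\le14L^2(D+1)/\tilde n$. □

### D.2 Proof of Theorem 3

Since $\mathcal C_{L^2}\subseteq\mathcal G_L$, it suffices to prove the upper bounds on $\mathcal G_L$ and the lower bounds on $\mathcal C_{L^2}$. We may assume $L_0\ge4$.

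**Upper bounds.** The trivial estimators give the bound $p$. If $n\ge C_0p$, Thm. 4 gives the remaining bounds, because $n\ge Kp$ implies $p^3/n^2\le p^2/\tilde n$. If $Kp\le n<C_0p$, then $K<C_0$ and $Lp^2/\tilde n\gtrsim p$, so the trivial estimators suffice.

**Lower bound for the barycenter.** Take the two planar tuples of Lem. 2 and put $m=\lfloor p/2\rfloor$. For an orthogonal projection $P$ on $\mathbb R^m$, define
$$\Sigma_i(P)=\Sigma_i^1\otimes P+\Sigma_i^0\otimes(I-P).$$
If $p$ is odd, append an independent standard normal coordinate. These tuples belong to $\mathcal C_{L^2}$.

In a basis diagonalizing $P$, each tuple is a direct sum of planar ones. By Eq. (2), its barycenter covariance on the first $2m$ coordinates is
$$S(P)=S^1\otimes P+S^0\otimes(I-P).$$
The same decomposition shows that the sample laws satisfy $\mathrm{KL}(\mathbb P_P\|\mathbb P_0)\le C\tilde nmb^2/L$. This is at most $c_0m^2$ for $b^2=1\wedge(cLm/\tilde n)$.

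For $0\prec S,S'\preceq I$, write the optimal Gaussian coupling as $(FZ,F'Z)$ with $Z$ standard normal. Then $\|F\|,\|F'\|\le1$, and
$$\|S-S'\|_F=\|FF^\top-F'F'^\top\|_F\le2\|F-F'\|_F=2\,\mathbb W\big(N(0,S),N(0,S')\big).$$
For distinct $P,P'\in\mathcal P_m$, the barycenters therefore have squared distance at least
$$\tfrac14\|S^1-S^0\|_F^2\,\|P-P'\|_F^2\gtrsim b^2m.$$
Apply Lem. 3 to the test selecting the barycenter nearest to the estimate. This gives
$$\mathfrak B(\mathcal C_{L^2})\gtrsim b^2m\asymp p\wedge\frac{Lp^2}{\tilde n}.$$

**First lower bound for the maps.** In this family, at least $K/5$ marginals equal a known measure $\nu_*$ that does not depend on $P$. They share a map $T_*$ to the barycenter. Let $\hat T_*$ be the average of their estimated maps. Then
$$\mathbb W^2(\hat T_*\sharp\nu_*,\bar\nu)\le\|\hat T_*-T_*\|_{\nu_*}^2\le5\,\mathrm{Err}(\hat T).$$
Hence $\mathfrak M(\mathcal C_{L^2})\gtrsim p\wedge(Lp^2/\tilde n)$.

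**Second lower bound for the maps.** Let $P_1,\dots,P_{\lfloor K/2\rfloor}$ be independent and uniform on $\mathcal P_p$. For $\eta\in(0,1/2]$, set
$$S=I/4,\qquad M_{2j-1}=I+\eta P_j,\qquad M_{2j}=I-\eta P_j,$$
with $M_K=I$ if $K$ is odd. The covariances $\Sigma_i=M_i^2/4$ lie between $I/16$ and $I$, and Eq. (2) holds. The map for marginal $2j-1$ is $T^{P_j}$, where $T^P=I-\frac\eta{1+\eta}P$.

Fix $j$, and condition on the other projections and on all samples outside pair $j$. Because $\hat T_{2j-1}$ may be nonlinear and $\nu_{2j-1}$ is unknown, we evaluate it on extra samples. Draw $Y_1,\dots,Y_N$ from $\nu_{2j-1}$, with $N=\lceil Cp\rceil$. By Eq. (5), for $C$ large,
$$\frac1N\sum_kY_kY_k^\top\succeq I/8\tag{10}$$
with probability at least $7/8$.

Let $\hat P$ minimize $\sum_k\|\hat T_{2j-1}(Y_k)-T^PY_k\|^2$ over $\mathcal P_p$. This test uses $2n+N$ observations whose laws depend on $P_j$. Each has relative entropy at most $C\eta^2p$ with respect to its law at $P_j=0$. Lem. 3 therefore applies with $\eta^2=cp/(n+p)$.

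With probability at least $1/8$, both $\hat P\ne P_j$ and Eq. (10) hold. On that event, the triangle inequality gives
$$\frac1N\sum_k\|\hat T_{2j-1}(Y_k)-T^{P_j}Y_k\|^2
\ge\frac1{4N}\sum_k\|(T^{\hat P}-T^{P_j})Y_k\|^2\gtrsim\eta^2p.$$
The expectation of the left side is $\mathbb E\|\hat T_{2j-1}-T_{2j-1}\|_{\nu_{2j-1}}^2$. Summing over $j$ and dividing by $K$ yields
$$\mathfrak M(\mathcal C_{L^2})\gtrsim\frac{p^2}{n+p}\asymp p\wedge\frac{p^2}n.$$
Combining the two lower bounds for the maps completes the proof. □
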